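\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Af}{A_{\mathrm{f}}}
\newcommand{\Ac}{A_{\mathrm{c}}}
\newcommand{\V}{\mathcal{V}}

\title{\LARGE \bf
An Eigenvalue-Free Proof of the Controllability Theorem\\
for Linearized Leading Cruise Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Leading Cruise Control (LCC), one connected and autonomous vehicle guides a string of human-driven vehicles. For identical drivers with linearized car-following coefficients $\alpha_1>0$ and $\alpha_2>\alpha_3>0$, Wang, Zheng, Chen, Xu and Li proved that the string is controllable if $\alpha_1-\alpha_2\alpha_3+\alpha_3^2\neq0$. The existing direct proofs solve the equations of a left eigenvector in two or three cases. This paper gives a proof of a few lines with no eigenvalues and no cases. One identity, read from the columns of a system matrix, carries the coordinates of each vehicle to those of its follower without leaving the reachable subspace. The only tool from control theory is Kalman's criterion, whose proof is included.
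\end{abstract}

\section{Introduction}

When a connected and autonomous vehicle (CAV) shares a lane with human-driven vehicles (HDVs), each of its maneuvers is passed backwards from driver to driver. Leading Cruise Control (LCC), proposed by Wang, Zheng, Chen, Xu and Li~\cite{wang2020lcc}, uses this effect to regulate the traffic behind the CAV. Their main theorem concerns a linearized model with identical drivers. It states that, under one algebraic condition on the car-following coefficients, the acceleration of the CAV controls the joint state of the CAV and any number of followers. The same condition had appeared for ring roads~\cite{zheng2020smoothing}, and the open-road result was later used to justify data-driven predictive control of mixed traffic~\cite{wang2022deep}.

The proof in~\cite{wang2020lcc}, which is retained in the extended version~\cite{wang2020extended}, relies on the Popov--Belevitch--Hautus (PBH) test~\cite{hautus1969}. It supposes that a left eigenvector annihilates the input matrix, separates two cases for the eigenvalue, and reaches a contradiction by a different argument in each. The most concise direct proof known to us is that of Chen \emph{et al.}~\cite[Theorem~2]{chen2020mixed}. It takes the same route with three cases, whose verification is left to the reader. The theorem can also be deduced, after state feedback, from the criterion of Wang, Chen, Wang and Tang~\cite{wang2015networked} for chains of identical single-input single-output nodes. The work then lies in the general theorem on networks from which that criterion is derived.

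This paper takes a more direct route. Instead of ruling out every uncontrollable mode, we write down how each coordinate vector is generated from the input vector. The contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem~1]{wang2020lcc} at full strength from one identity and two $2\times2$ determinants. The PBH test, the eigenvector equations and the case distinction are not needed, and no result on interconnected systems is invoked.
\item For the same linearized model with identical drivers, and under the same condition, the argument also gives the other two controllability statements of~\cite{wang2020lcc}, which were proved in~\cite{wang2020extended}.
\end{itemize}

Section~\ref{Sec:Model} recalls the model. Section~\ref{Sec:Controllability} contains the proof and relates it to earlier arguments, and Section~\ref{Sec:Conclusions} gives conclusions.

\section{Modeling Framework for LCC}
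\label{Sec:Model}

The models and notation of this section are those of~\cite{wang2020lcc}. The CAV has index $0$, and the HDVs behind it have indices $1,\ldots,n$.

\subsection{Linearized Dynamics of HDVs}

Let $\tilde s_i$ and $\tilde v_i$ be the deviations of the spacing and the velocity of vehicle $i$ from equilibrium. Every HDV obeys
\begin{equation}\label{Eq:HDV}
\begin{cases}
\dot{\tilde s}_i=\tilde v_{i-1}-\tilde v_i,\\
\dot{\tilde v}_i=\alpha_1\tilde s_i-\alpha_2\tilde v_i+\alpha_3\tilde v_{i-1},
\end{cases}
\end{equation}
with common coefficients $\alpha_1>0$ and $\alpha_2>\alpha_3>0$. Of these inequalities, we use only $\alpha_1\neq0$. We abbreviate
\begin{equation*}
\varphi(s)=\alpha_3s+\alpha_1,\qquad
\gamma(s)=s^2+\alpha_2s+\alpha_1 .
\end{equation*}

\subsection{Three LCC Systems}

In the \emph{free-driving} system (FD-LCC), nothing is ahead of the CAV, and its dynamics are $\dot p_0=\tilde v_0$, $\dot{\tilde v}_0=u$. The state $x_{\mathrm f}=[-p_0,\tilde v_0,\tilde s_1,\tilde v_1,\ldots,\tilde s_n,\tilde v_n]^T\in\mathbb{R}^{2n+2}$ satisfies
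\begin{equation}\label{Eq:FD}
\dot x_{\mathrm f}=\Af x_{\mathrm f}+B_1u .
\end{equation}

In the \emph{car-following} system (CF-LCC), the CAV follows a head vehicle with velocity error $\tilde v_{\mathrm h}$ according to~\eqref{Eq:HDV}, and an input $\hat u$ is added to its acceleration. With $\tilde s_0$ in place of $-p_0$, the state satisfies
\begin{equation}\label{Eq:CF}
\dot x_{\mathrm c}=\Ac x_{\mathrm c}+B_1\hat u+H_1\tilde v_{\mathrm h}.
\end{equation}
Here $B_1=[0,1,0,\ldots,0]^T$, $H_1=[1,\alpha_3,0,\ldots,0]^T$, and
\begin{gather*}
\Ac=\begin{bmatrix}
P_1&&&\\ P_2&P_1&&\\ &\ddots&\ddots&\\ &&P_2&P_1
\end{bmatrix},\\
P_1=\begin{bmatrix}0&-1\\ \alpha_1&-\alpha_2\end{bmatrix},\qquad
P_2=\begin{bmatrix}0&1\\ 0&\alpha_3\end{bmatrix}.
\end{gather*}
The matrix $\Af$ is $\Ac$ with its second row replaced by zeros, that is,
\begin{equation}\label{Eq:Feedback}
\Ac=\Af+B_1K,\qquad K=[\alpha_1,-\alpha_2,0,\ldots,0].
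\end{equation}

In the \emph{general} LCC system, further HDVs $-m,\ldots,-1$ drive between the head vehicle and the CAV. They obey~\eqref{Eq:HDV} with $\tilde v_{-m-1}=\tilde v_{\mathrm h}$, while the CAV obeys $\dot{\tilde s}_0=\tilde v_{-1}-\tilde v_0$ and $\dot{\tilde v}_0=u$.

\section{Controllability Analysis of LCC Systems}
\label{Sec:Controllability}

We begin with the definition and with the sufficiency half of Kalman's criterion, in its invariant-subspace form. The textbook proof is reproduced so that the paper depends on no outside result from control theory.

\begin{definition}[Controllability]
The system $\dot x=Ax+Bu$, or the pair $(A,B)$, is controllable if, for each $t_f>0$, every state can be steered to every state in time $t_f$ by a suitable input.
\end{definition}

For a system with an external signal such as $\tilde v_{\mathrm h}$, controllability refers to the pair $(A,B)$. A prescribed external signal only translates the final state by a vector independent of the input.

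\begin{lemma}[Kalman's criterion {\rm\cite{kalman1963,wonham1985}}]\label{Lemma:Kalman}
Let $A\in\mathbb{R}^{d\times d}$ and $B\in\mathbb{R}^d$. If $\mathbb{R}^d$ is the only subspace $\V$ with $B\in\V$ and $A\V\subseteq\V$, then $(A,B)$ is controllable.
\end{lemma}

\begin{proof}
It suffices to show that the linear map $u\mapsto\int_0^{t_f}e^{A(t_f-t)}Bu(t)\,dt$ is onto. If $\eta$ is orthogonal to its range, then $u(t)=\eta^Te^{A(t_f-t)}B$ satisfies $\int_0^{t_f}u^2\,dt=0$ and so vanishes. Differentiating at $t_f$ gives $\eta^TA^kB=0$ for all $k\geq0$. The vectors $A^kB$ span $\mathbb{R}^d$ by hypothesis, so $\eta=0$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[{\rm\cite[Theorem~1]{wang2020lcc}}]\label{Theorem:FD}
Let $\alpha_1\neq0$. For any number $n$ of following HDVs, the FD-LCC system~\eqref{Eq:FD} is controllable provided that
\begin{equation}\label{Eq:Condition}
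\delta:=\alpha_1-\alpha_2\alpha_3+\alpha_3^2\neq0 .
\end{equation}
\end{theorem}

\begin{proof}
Write $e_0,f_0,\ldots,e_n,f_n$ for the standard basis of $\mathbb{R}^{2n+2}$, in this order. Let $\V$ be an $\Af$-invariant subspace containing $B_1=f_0$. By~\eqref{Eq:Feedback}, $\V$ is also $\Ac$-invariant.

From the columns of $\Ac$ we read $\Ac e_i=\alpha_1f_i$ for $i\leq n$, and $\Ac f_i+\alpha_2f_i+e_i=\alpha_3f_{i+1}+e_{i+1}$ for $i<n$. Substituting the first relation into $\alpha_1$ times the second gives
\begin{equation}\label{Eq:Key}
\gamma(\Ac)\,e_i=\varphi(\Ac)\,e_{i+1},\qquad 0\leq i<n .
\end{equation}
The block triangular matrices $\Ac$ and $\varphi(\Ac)$ are invertible, because $\det P_1=\alpha_1$ and
\begin{equation*}
\det\varphi(P_1)=\det\begin{bmatrix}\alpha_1&-\alpha_3\\ \alpha_1\alpha_3&\alpha_1-\alpha_2\alpha_3\end{bmatrix}=\alpha_1\delta .
\end{equation*}
Both map $\V$ into $\V$, hence onto $\V$ by dimension, so their inverses preserve $\V$. Therefore $\V$ contains, in turn, all of
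\begin{gather*}
e_0=\alpha_1\Ac^{-1}f_0,\qquad
e_{i+1}=\varphi(\Ac)^{-1}\gamma(\Ac)\,e_i\quad(i<n),\\
f_i=\alpha_1^{-1}\Ac e_i\quad(i\leq n).
\end{gather*}
Thus $\V=\mathbb{R}^{2n+2}$, and Lemma~\ref{Lemma:Kalman} applies.
\end{proof}

Condition~\eqref{Eq:Condition} cannot be weakened when $n\geq1$. Indeed, by~\eqref{Eq:HDV}, the quantity $w=\tilde v_1-\alpha_3\tilde s_1$ satisfies
\begin{equation*}
\dot w=(\alpha_3-\alpha_2)\,w+\delta\,\tilde s_1 ,
\end{equation*}
so for $\delta=0$ no input moves $w$ away from zero. The same combination of spacing and velocity appears in the uncontrollable modes of the ring road~\cite[proof of Theorem~2]{zheng2020smoothing}.

The two remaining controllability statements of~\cite{wang2020lcc} follow at once. The second is deduced as in~\cite{wang2020extended}.

\begin{corollary}[{\rm\cite[Corollary~1]{wang2020lcc}}]
If $\alpha_1\neq0$ and~\eqref{Eq:Condition} holds, then the CF-LCC system~\eqref{Eq:CF} is controllable.
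\end{corollary}

\begin{proof}
The second paragraph of the preceding proof shows that every $\Ac$-invariant subspace containing $B_1$ is $\mathbb{R}^{2n+2}$. Apply Lemma~\ref{Lemma:Kalman}.
\end{proof}

\begin{theorem}[{\rm\cite[Theorem~2]{wang2020lcc}}]
In the general LCC system with $m\geq1$ HDVs ahead of the CAV and $n$ behind it:
\begin{enumerate}
\item the subsystem of vehicles $-m,\ldots,-1$ is uncontrollable;
\item the subsystem of vehicles $0,\ldots,n$ is controllable if $\alpha_1\neq0$ and~\eqref{Eq:Condition} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
The equations of vehicles $-m,\ldots,-1$ contain only their own states and $\tilde v_{\mathrm h}$, so their motion is independent of $u$. The state $z=[\tilde s_0,\tilde v_0,\ldots,\tilde s_n,\tilde v_n]^T$ satisfies $\dot z=\Af z+B_1u+e_0\tilde v_{-1}$. This is~\eqref{Eq:FD} with an external signal independent of $u$, so Theorem~\ref{Theorem:FD} applies.
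\end{proof}

\begin{remark}
Identity~\eqref{Eq:Key} has a physical reading. The transfer function from $\tilde v_{i-1}$ to $\tilde v_i$ is $\varphi/\gamma$~\cite{wang2020lcc}. Its reciprocal, evaluated at $\Ac$, sends $e_i$ to $e_{i+1}$ for $i<n$. Since it commutes with $\Ac$, it also sends $f_i$ to $f_{i+1}$. It is thus \emph{the shift by one vehicle}, and any reachable pattern of errors remains reachable when moved one place back in the string. Condition~\eqref{Eq:Condition} is what allows this reciprocal to be evaluated. It is the absence of a pole-zero cancellation, the classical obstruction to the controllability of systems in series~\cite{chen1967}.
\end{remark}

\begin{remark}
Several ingredients come from earlier work. Invariant subspaces and their behavior under feedback are standard~\cite{wonham1985}. Using feedback to make the CAV resemble an HDV is a step in~\cite{zheng2020smoothing}, and~\eqref{Eq:Feedback} is used in~\cite{wang2020extended} to pass from FD-LCC to CF-LCC. Identity~\eqref{Eq:Key} also has scalar forerunners. The ring-road eigenvalues in~\cite{zheng2020smoothing} solve $\gamma(\lambda)=\omega\varphi(\lambda)$ with $\omega$ a root of unity. Moreover, multiplying~\eqref{Eq:Key} by a left eigenvector $\rho^T$ of $\Ac$ with eigenvalue $\lambda$ gives
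\begin{equation*}
\gamma(\lambda)\,\rho^Te_i=\varphi(\lambda)\,\rho^Te_{i+1},
\end{equation*}
which is the recursion in~\cite{wang2020lcc,wang2020extended,chen2020mixed}. Those proofs supplement it with boundary equations at both ends of the string, and branch on which of $\gamma(\lambda)$ and $\varphi(\lambda)$ vanishes. The step contributed here is to keep the relation at the level of matrices and invert $\varphi(\Ac)$ once. A single pass from front to rear then suffices, and no boundary equation at the tail is needed. The PBH test, which is usually derived from Kalman's criterion by a further argument over $\mathbb{C}$, drops out as well.
\end{remark}

\section{Conclusions}
\label{Sec:Conclusions}

We have given a short, self-contained proof that the linearized free-driving LCC system with identical drivers is controllable when $\alpha_1\neq0$ and $\alpha_1-\alpha_2\alpha_3+\alpha_3^2\neq0$. The reachable subspace contains the coordinates of the CAV and is preserved by the shift from each vehicle to its follower, so it is the whole state space. The statements for the car-following and general systems follow from the same computation. The argument does not address reaction delays, nonlinear dynamics or safety constraints. Whether a comparable identity is useful in those settings is a question for future work.

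\end{document}
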